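\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\price}{\mathsf{C}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}

\title{Scores from Pairwise Comparisons:\\ Exact Exchange Rates between Statistical Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Judgments about a set of items can be collected as numeric scores or as pairwise comparisons. Scores are easily turned into comparisons. We show that sequential sampling reverses this conversion without any error, and we determine its optimal cost. The result holds for general smooth parametric experiments with finite or Gaussian outcomes. The least expected number of adaptively chosen queries, per exact sample from another experiment, converges to the value of a linear program in Kullback--Leibler divergences. One scheme attains this value at every interior parameter. We also find the rate for every exponentially small error tolerance. Since the simulated data have the correct law, the rates apply to all estimators and losses at once. At equal noise levels, measuring a difference costs at most the expected number of Thurstone comparisons until the weaker item wins. A Plackett--Luce choice among $m$ items costs at most $m-1$ comparisons. Both bounds become exact as the parameter range grows. The cost of scoring every item is governed by a spectral gap of the comparison graph. These results give sharp thresholds for choosing between cardinal and ordinal elicitation.
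\end{abstract}

\section{Introduction}

In crowdsourcing, peer review and the training of language models, one must decide what kind of question to ask. An evaluator may score an item, state how much better one item is than another, pick the best of several, or pick the better of two. The decision is usually made before all uses of the data are known. It is therefore natural to ask for an exchange rate: how many answers of one kind replace one answer of another kind, \emph{whatever is later done with them}?

Shah, Balakrishnan, Bradley, Parekh, Ramchandran and Wainwright~\cite{shah} compared ordinal and cardinal questions for one task, estimation of the qualities in squared error. They showed that for evenly spread measurements the minimax risks agree up to constant factors. They left open the precise thresholds between the two methods, the use of adaptive schemes, and the tradeoff in the number of items shown at a time. They also observed that cardinal data can be processed into ordinal data. When the noise levels agree, this settles one direction of the comparison for every task.

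This paper studies such processing in both directions. We seek a procedure that does not know the qualities, asks only for comparisons, and outputs numbers with exactly the distribution of Gaussian scores. With a bounded number of comparisons this is impossible, since the output would have bounded likelihood ratios. With a random stopping time it is possible, and we find the optimal expected cost, including its constant.

\subsection{Some past work}

Most work on comparison graphs bounds the risk for a specific loss. Hendrickx et al.~\cite{hos} found the minimax rate for the Bradley--Terry--Luce (BTL) model when every edge is compared many times. Results for general graphs appear in~\cite{chen,han,yang}. Reductions from comparisons to numeric rewards are known for bandits~\cite{ailon} and for reinforcement learning algorithms that tolerate small reward errors~\cite{wang}. These transfer particular guarantees; they do not reproduce the law of the data.

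Comparing experiments by simulation goes back to Blackwell~\cite{blackwell}. For large fixed sample sizes, exact conversion is governed by R\'enyi divergences and their multivariate versions. This was shown for two parameter values by Mu et al.~\cite{mu} and for finitely many by Farooq et al.~\cite{farooq}. For sequential observation of a Brownian motion with two possible drifts, Morris and Strack~\cite{morris} express the cost of an experiment through log-likelihood ratios. When the parameter is continuous and a vanishing error is allowed, Le Cam's theory~\cite{lecam} reduces the problem to Fisher information. Approximate reductions by rejection sampling are developed in~\cite{lou}. Programs of the type we obtain are familiar from sequential testing~\cite{chernoff,gk}, where the output is a single decision.

Exact simulation of an $f(x)$-coin from an $x$-coin is the Bernoulli factory problem~\cite{ko,np,hnp}. Factories with near-optimal cost are known for particular classes of $f$~\cite{huber16,mendo}. Nacu and Peres~\cite{np} asked about the best rate when many coins are produced together. We know of no earlier determination of the optimal rate of exact conversion between general smooth experiments, even between two coins.

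\subsection{Our contributions}

We answer the following questions.
\begin{itemize}
\item \emph{What does it cost to simulate one experiment from another?}
\begin{itemize}
\item Theorem~\ref{thm:main}, the main result, gives the exact asymptotic cost at zero error and at every error exponent. Its lower bound is the standard change-of-measure argument, and its vanishing-error case is in substance Le Cam's. The new assertion is that the lower bound is attained with exponentially small or zero error over a continuum of parameters.
\end{itemize}
\item \emph{How many comparisons is a richer answer worth?}
\begin{itemize}
\item Theorems~\ref{thm:pair} and~\ref{thm:mary} evaluate the cost of measured differences and of partial rankings. Theorem~\ref{thm:graph} shows how the cost of scores depends on the comparison graph.
\end{itemize}
\item \emph{When can one elicitation method replace the other?}
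\begin{itemize}
\item Theorem~\ref{thm:cvo} gives necessary and sufficient thresholds on the noise levels, one for each direction.
\end{itemize}
\end{itemize}

\paragraph{Notation:} We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\varphi_S$ for the density of $N(0,S)$. The $k$-fold product of $Q$ is $Q^k$. Smooth means infinitely differentiable, and $\partial^\alpha$ is a partial derivative of order $|\alpha|$.

\section{Problem formulation}

\subsection{Observation models}

As in~\cite{shah}, there are $d$ items with qualities
\[
w\in\W_B:=\{w\in\R^d:\ \|w\|_\infty\le B,\ \langle 1,w\rangle=0\},
\]
and we regard $\W_B$ as a subset of $1^\perp\cong\R^{d-1}$. In the \textsc{Ordinal} model, item $i$ beats item $j$ with probability $F((w_i-w_j)/\sigma)$. Here $F:\R\to(0,1)$ is smooth, $F'>0$ and $F(t)=1-F(-t)$. The \textsc{Thurstone} model has $F=\Phi$, and the BTL model has $F(t)=1/(1+e^{-t})$. A \textsc{Cardinal} score of item $i$ has law $N(w_i,\sigma_c^2)$. A \textsc{Paired Cardinal} measurement has law $N(w_i-w_j,\sigma_c^2)$. All answers are independent, and $F,B,\sigma,\sigma_c$ are known.

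The main theorem holds in a more general setting. Let $\W\subset\R^p$ be compact and convex with nonempty interior. A \emph{query} is a family of distributions $(P_w)$, defined for $w$ in a neighborhood of $\W$, whose answer consists of finitely many independent components. Each component is of one of two kinds:
\begin{itemize}
\item it takes finitely many values, with positive probabilities that are smooth in $w$; or
\item it is Gaussian, with known variance and a mean that is smooth in $w$.
\end{itemize}
We are given a finite \emph{menu} of queries $P^a$ with costs $c_a>0$, and a \emph{target} query $Q$. Comparisons always have unit cost. Write
\[
D_a(w,w')=D_{\mathrm{KL}}(P^a_w\|P^a_{w'}),\qquad D_Q(w,w')=D_{\mathrm{KL}}(Q_w\|Q_{w'}),
\]
and let $J_a(w)$ and $J_Q(w)$ be the Fisher information matrices. For a vector $\tau\ge0$, put $D_\tau=\sum_a\tau_aD_a$ and $J_\tau=\sum_a\tau_aJ_a$.

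We assume that the menu is \emph{identifying}: on $\W$, the map $w\mapsto(P^a_w)_a$ is injective and $\sum_aJ_a(w)\succ0$. Comparisons along the edges of a connected graph form an identifying menu.

\subsection{Simulators and their cost}

A \emph{simulator} of block length $k$ does not know $w$. It chooses queries from the menu one at a time, using earlier answers and free private randomness. It stops almost surely and outputs $k$ target answers. If $N_a$ counts its queries of type $a$ and $\widetilde Q_w$ is its output law, then its cost and error are
\[
\cost_k(w)=\sum_ac_a\,\Ex_w[N_a],\qquad \delta_k=\sup_{w\in\W}\|\widetilde Q_w-Q_w^k\|_{\mathrm{TV}}.
\]
A sequence of simulators has \emph{accuracy} $E\in(0,\infty]$ if $\delta_k\le e^{-Ek}$, and accuracy $E=0$ if $\delta_k\to0$. The case $E=\infty$ is exact simulation. In that case every procedure has the same risk function on simulated data as on real data, under every loss.

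\section{The exchange rate}

\subsection{A general formula}

Define the \emph{price} of the target by
\begin{align}
\price_E(w)&=\min\Big\{\sum_ac_a\tau_a:\ \tau\ge0,\ \ D_\tau(w,w')\ge\min\{D_Q(w,w'),E\}\ \text{ for all }w'\in\W\Big\}\label{eq:price}
\end{align}
for $E\in(0,\infty]$, and by
\begin{align}
\price_0(w)&=\min\Big\{\sum_ac_a\tau_a:\ \tau\ge0,\ \ J_\tau(w)\succeq J_Q(w)\Big\}.\label{eq:price0}
\end{align}
At interior points, letting $w'\to w$ shows that $\price_0\le\price_E\le\price_\infty$.

\begin{theorem}[Optimal cost of simulation]\label{thm:main}
Fix an identifying menu, a target, and $E\in[0,\infty]$.
\begin{enumerate}
\item[(a)] Every sequence of simulators of accuracy $E$ satisfies
\[
\liminf_{k\to\infty}\cost_k(w)/k\ge\price_E(w)\qquad\text{for all }w\in\operatorname{int}\W .
\]
An exact simulator satisfies $\cost_k(w)\ge k\,\price_\infty(w)$ for every $k$ and every $w\in\W$.
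\item[(b)] There is a sequence of simulators of accuracy $E$ with
\[
\cost_k(w)\le k\,\big(\price_E(w)+o(1)\big),
\]
uniformly on compact subsets of $\operatorname{int}\W$, and with $\cost_k(w)=O(k)$ uniformly on $\W$.
\end{enumerate}
\end{theorem}

Thus the data processing inequality for pairs of parameters is the only obstruction to exact simulation. The lower bound is witnessed by a concrete task. A test based on target data can accept a conjectured value $w$ with probability tending to one when it is correct, and with probability at most $e^{-k(D_Q(w,w')-o(1))}$ under each other $w'$. The proof of (a) shows that this task alone costs $k(\price_\infty(w)-o(1))$. By (b), the same budget suffices for every task.

For example, let $f$ be a smooth function from a closed interval $I\subset(0,1)$ to $(0,1)$. With free auxiliary randomness, the optimal amortized number of $x$-coins per exact $f(x)$-coin, at an interior $x$, is
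\[
\sup_{x'\in I\setminus\{x\}}\frac{D_{\mathrm{KL}}(\mathrm{Ber}(f(x))\,\|\,\mathrm{Ber}(f(x')))}{D_{\mathrm{KL}}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(x'))}.
\]

The proof of (b), in Appendix~\ref{app:main}, applies rejection sampling to a whole block. The acceptance probability depends on the unknown $w$ and must itself be realized by further queries. We show that a coin whose log-bias varies on the scale $K^{-1/2}$ costs $O(K)$ queries. We then build a proposal whose likelihood ratio to $Q_w^k$ varies on a scale much longer than $k^{-1/2}$, so that the correction costs $o(k)$. The constraints in~\eqref{eq:price} keep the main part of this proposal from overweighting unlikely outputs.

\subsection{Paired cardinal measurements}

In the \textsc{Thurstone} model, let $q_{ij}=\Phi(-|w_i-w_j|/\sigma)$ be the probability of an \emph{upset}, meaning a win by the weaker item. Let $\dist(i,j)$ be the shortest-path distance in the complete graph with edge lengths $q_e^{-1/2}$.

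\begin{theorem}[Price of a measured difference]\label{thm:pair}
Let the menu consist of all \textsc{Thurstone} comparisons, and let the target be a \textsc{Paired Cardinal} measurement of $(i,j)$.
\begin{enumerate}
\item[(a)] For $d=2$ and $w=0$,
\[
\price_E(0)=\frac{\sigma^2}{\sigma_c^2}\cdot\frac{t^2}{-\log\big(4\Phi(t)\Phi(-t)\big)},\qquad t=\frac{\min\{2B,\sigma_c\sqrt{2E}\}}{\sigma}.
\]
The second factor increases from $\pi/2$ at $t=0$ to $2$ as $t\to\infty$.
\item[(b)] For all $d$ and $w$,
\[
\price_\infty(w)\le\frac{\sigma^2}{\sigma_c^2}\,\dist(i,j)^2,
\]
with equality in the limit $B\to\infty$.
\item[(c)] For each $\epsilon>0$ there is a constant $K=K(\epsilon,B,\sigma,\sigma_c)$, independent of $d$, with the following property. Suppose a procedure adaptively requests $N_e$ measurements of each pair $e$. It can be run on comparisons of the same pairs, with the same output law for all $w\in\W_B$, at expected cost at most
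\[
\sum_e\Big\{(1+\epsilon)\frac{\sigma^2}{\sigma_c^2}\,\frac{\Ex_w[N_e]}{q_e}+K\,\Pb_w[N_e>0]\Big\}.
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:pair} for the proof. For two items and $\sigma=\sigma_c$, the limit in (b) is $1/q_{12}$, the expected waiting time for one upset. This grows like a Gaussian tail inverted, but intermediate items reduce it: if they are finely spaced, the price is only quadratic in $|w_i-w_j|$. Part (a) shows that the familiar efficiency factor $\pi/2$ of a sign measurement is one end of a curve.

Part (c) is non-asymptotic. Apply it to least squares on any connected design with $n$ measurements, noise $\sigma_c=\sigma$ and scaled Laplacian $L$. It gives an estimator with law exactly $N(w,\sigma^2L^\dagger/n)$ from $O(n)$ comparisons in expectation. The risk $\sigma^2\operatorname{tr}(L^\dagger)/n$ is the rate conjectured in~\cite{shah}. That conjecture concerns fixed sample sizes, about which we make no claim.

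\subsection{Extension to $m$-ary comparisons}

In the Plackett--Luce model, item $i$ is chosen from a set $S$ with probability $e^{w_i/\sigma}/\sum_{j\in S}e^{w_j/\sigma}$. A top-$r$ ranking is formed by $r$ successive choices without replacement.

\begin{theorem}[Price of a partial ranking]\label{thm:mary}
Let the menu consist of all BTL comparisons, and let the target be a top-$r$ ranking of $m$ given items, where $1\le r<m$. For every $w$,
\[
\price_\infty(w)\le\sum_{s=1}^r(m-s),
\]
with equality in the limit $B\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:mary}. The limiting price does not depend on the qualities, and it equals the number of pairs whose order the answer reveals. A single choice is worth $m-1$ comparisons and a full ranking is worth $\binom m2$. By contrast, \eqref{eq:price0} values a choice among $m$ equal items at $2(1-1/m)$ comparisons. The value of showing more items therefore depends strongly on the required confidence.

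\section{Role of graph topology}

Suppose that only the edges of a connected graph $G$ may be compared. The target is a \emph{round} of scores, one \textsc{Cardinal} score for each item. For an edge $e=(i,j)$, let $x_e$ be the vector with $\langle x_e,w\rangle=w_i-w_j$. Put
\[
\lambda^*(G)=\max_\omega\ \lambda_2\Big(\sum_{e\in G}\omega_ex_ex_e^T\Big),
\]
where $\omega$ ranges over probability vectors on the edges and $\lambda_2$ is the second smallest eigenvalue. Up to normalization, this is Fiedler's absolute algebraic connectivity~\cite{fiedler}.

\begin{theorem}[Price of a round of scores]\label{thm:graph}
Let $\rho=\sigma^2/(\sigma_c^2\lambda^*(G))$.
\begin{enumerate}
\item[(a)] For all $E$ and all interior $w$, we have $c_1\rho\le\price_E(w)\le c_2\rho$, where $c_1,c_2>0$ depend only on $F$ and $B/\sigma$.
\item[(b)] In the \textsc{Thurstone} model, $\price_0(0)=\frac\pi2\rho$ and $\lim_{B\to\infty}\price_\infty(0)=2\rho$.
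\end{enumerate}
\end{theorem}

See Appendix~\ref{app:rest} for the proof. The spectral gap appears in~\cite{shah} in an upper bound on squared error that is not always tight. Optimized over edge weights, it is the correct measure of a topology when all tasks are considered.

For edge-transitive graphs, uniform weights are optimal by concavity. At $w=0$, with $\sigma=\sigma_c$ and $B\to\infty$, the number of \textsc{Thurstone} comparisons per score is then as follows.
\begin{itemize}
\item \textbf{Complete graph.} Here $\lambda^*=2/(d-1)$, and the rate is $(d-1)/d$.
\item \textbf{Star.} For $d\ge3$ we have $\lambda^*=1/(d-1)$, and the rate is $2(d-1)/d$.
\item \textbf{Hypercube.} Here $\lambda^*=4/(d\log_2d)$, and the rate is $\frac12\log_2d$.
\item \textbf{Cycle.} Here $\lambda^*=\frac4d\sin^2\frac\pi d$, and the rate is $1/(2\sin^2\frac\pi d)$.
\end{itemize}

\section{Cardinal versus ordinal measurements}

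We now allow all pairs and give each score and each comparison unit cost. Let $\bar\omega$ be the uniform distribution on pairs. Define
\[
\mathcal I_\omega(w,w')=\frac{2d\,D_\omega(w,w')}{\|w-w'\|_2^2},\qquad
\frac1{\sigma_+^2(w)}=\max_\omega\inf_{w'}\mathcal I_\omega(w,w'),\qquad
\frac1{\sigma_-^2(w)}=\sup_{w'}\mathcal I_{\bar\omega}(w,w'),
\]
where $w'$ ranges over $\W_B\setminus\{w\}$. Say that one method \emph{replaces} another at $w$ if it simulates $n$ answers of the other, exactly on all of $\W_B$, at expected cost at most $(1+o(1))n$ under $w$.

\begin{theorem}[Sharp thresholds]\label{thm:cvo}
Let $w$ be an interior point of $\W_B$.
\begin{enumerate}
\item[(a)] Comparisons replace evenly spread scores at $w$ if and only if $\sigma_c\ge\sigma_+(w)$. Rounds of scores replace comparisons of uniformly random pairs at $w$ if and only if $\sigma_c\le\sigma_-(w)$.
\item[(b)] In the \textsc{Thurstone} and BTL models with $d$ even,
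\[
\sigma_-^2(0)=\frac{d-1}{d}\cdot\frac{\sigma^2}{8F'(0)^2},\qquad
\sigma_+^2(0)=\frac{d-1}{d}\cdot\frac{2B^2}{-\log\big(4F(2B/\sigma)F(-2B/\sigma)\big)}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rest}. Consider the \textsc{Thurstone} model with many equal items and a wide parameter range. Comparisons replace scores when $\sigma_c^2\ge\sigma^2$, and scores replace comparisons when $\sigma_c^2<\frac\pi4\sigma^2$. Between these values neither method replaces the other.

\section{Conclusions}

Under sequential sampling, smooth experiments with finite or Gaussian outcomes can be converted into one another without error, at a rate given by a linear program. For preference elicitation this yields exchange rates and thresholds that do not depend on the task. Our budgets are expected values, and the sharp rate is asymptotic in the block length for a fixed model. We have not quantified the $o(k)$ term or the computation that the simulator needs. It would be useful to do both, and to treat links $F$ that are known only approximately.

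\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a compact convex set $\W^+$ that contains $\W$ in its interior. We take it small enough that all queries are defined near it and the menu is identifying there. This is possible because an immersion that is injective on a compact set is injective on a neighborhood of that set.

Rescale Gaussian components to unit variance. Each query then has a density $\exp\{\langle\theta(w),T\rangle-A(\theta(w))\}$ with respect to a product $\nu$ of counting measures and standard Gaussian measures. The vector $T$ lists each Gaussian component and, for each finite component, the indicators of all values but one. The natural parameter $\theta(w)$, the mean $\mu(w)=\Ex_wT$ and the covariance $S(w)\succ0$ are smooth. Writing a dot for the Jacobian, we have $\dot\mu=S\dot\theta$ and $J=\dot\mu^TS^{-1}\dot\mu$. Also $0\le\partial_i^2A\le1$ everywhere. For $n$ answers with average $\bar T$,
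\begin{equation}\label{eq:lr}
\log\frac{dP_w^n}{dP_v^n}=n\,\langle\theta(w)-\theta(v),\,\bar T-\mu(v)\rangle-n\,D(v,w).
\end{equation}
Let $b$ be the dimension of $T_Q$. For a block $z$ of $k$ target answers, put
\[
U_w(z)=\sqrt k\,\big(\bar T_Q(z)-\mu_Q(w)\big).
\]

\subsection{Lower bound}

We may assume that the cost at $w$ is finite. By Wald's identity, the divergence between the laws of the stopped transcript under $w$ and $w'$ is $\sum_a\Ex_w[N_a]D_a(w,w')$. Data processing gives
\begin{equation}\label{eq:dp}
\sum_a\Ex_w[N_a]\,D_a(w,w')\ge D_{\mathrm{KL}}(\widetilde Q_w\|\widetilde Q_{w'}).
\end{equation}
For an exact simulator the right side is $kD_Q(w,w')$. Hence $(\Ex_w[N_a]/k)_a$ is feasible in~\eqref{eq:price}, which proves the case $E=\infty$.

For finite $E$, pass to a subsequence that attains the limit inferior, assumed finite, and along which $\Ex_w[N_a]/k\to\tau_a$. It suffices to show that $\tau$ is feasible.

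Suppose $E>0$, and let $\mathcal G=\{\|\bar T_Q-\mu_Q(w)\|\le\epsilon\}$. Then $\widetilde Q_w(\mathcal G)\to1$, while~\eqref{eq:lr} gives
\[
\widetilde Q_{w'}(\mathcal G)\le e^{-k(D_Q(w,w')-C\epsilon)}+e^{-Ek}.
\]
The right side of~\eqref{eq:dp} is at least $\widetilde Q_w(\mathcal G)\log(1/\widetilde Q_{w'}(\mathcal G))-\log2$. Divide by $k$, let $k\to\infty$, and then let $\epsilon\to0$. This gives $D_\tau(w,w')\ge\min\{D_Q(w,w'),E\}$.

Suppose $E=0$, and take $w'=w+s/\sqrt k$. The left side of~\eqref{eq:dp} tends to $\frac12s^TJ_\tau s$. The laws of $U_w$ under $\widetilde Q_w$ and $\widetilde Q_{w'}$ converge weakly to $N(0,S_Q)$ and $N(\dot\mu_Qs,S_Q)$. By data processing and lower semicontinuity of the divergence, the right side has limit inferior at least $\frac12s^TJ_Qs$. Hence $J_\tau\succeq J_Q$.

\subsection{Upper bound}

We use three lemmas, which are proved in the following subsections. The first produces a coin whose bias is a prescribed function of $w$.

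\begin{lemma}[Coins with slowly varying log-bias]\label{lem:coin}
Let $\eta\in(0,1)$ and $K\ge1$. Let $f:\W^+\to(0,1-\eta]$ be smooth, with $|\partial^\alpha f|\le K^{|\alpha|/2}f$ for $1\le|\alpha|\le4$. There is a procedure that, for every $w\in\W$, outputs a $\mathrm{Ber}(f(w))$ variable at expected cost at most $C_\eta K$. The constant $C_\eta$ does not depend on $f$ or $K$.
\end{lemma}

The second gives exact simulation at a cost that is bounded but not optimal.

\begin{lemma}[Exact simulation at bounded cost]\label{lem:base}
For every target there is a constant $C_0$ with the following property. For any given $\vartheta$ with $\|\vartheta\|_\infty\le1$, an answer with natural parameter $\theta_Q(w)+\vartheta$ can be simulated exactly on $\W$ at expected cost at most $C_0$.
\end{lemma}

The third gives an approximate simulator at the optimal cost, together with control of its likelihood ratio.

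\begin{lemma}[Main proposal]\label{lem:prop}
Let $E\in(0,\infty]$, let $\tau^0$ be feasible in~\eqref{eq:price} at an interior point $w_0$, and let $\tau_a>\tau^0_a$ for all $a$. There are smooth functions $\zeta,\beta:\W^+\to[0,1]$, with $\zeta=1$ near $w_0$, such that the following holds for any $\gamma,\epsilon'>0$ and all large $k$.

Some procedure makes $\lceil k\tau_a\rceil$ queries of each type $a$, and then either fails or outputs a block $z$. Its output has sub-probability law $h(z,w)\,Q_w^k(dz)$, where
\begin{align}
\big|\partial_w^\alpha\big(\beta(w)h(z,w)-\zeta(w)\big)\big|&\le\epsilon'\,k^{|\alpha|/2}\,e^{\gamma\|U_w(z)\|_\infty}&&\text{for all }z,\ w\in\W^+,\ |\alpha|\le4,\label{eq:h1}\\
(1-\beta(w))\int h(z,w)\,Q_w^k(dz)&\le e^{-Ek}&&\text{for all }w\in\W.\label{eq:h2}
\end{align}
\end{lemma}

Assuming these lemmas, we first build a simulator that is valid on all of $\W$ and nearly optimal near one point. We then combine such simulators.

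\paragraph{The proposal:}
Let $E>0$, let $w_0$ be interior, and let $\eta\in(0,1)$. Take $\tau^0$ optimal at $w_0$ and set $\tau_a=\tau_a^0+\eta$. Let $\gamma\in(0,1]$ be a number to be chosen below. Apply Lemma~\ref{lem:prop} with $\epsilon'=\eta\gamma^4/(8b)$.

We add a second proposal with heavier tails. Pick $i\in\{1,\dots,b\}$ and a sign uniformly at random, and draw $k$ answers from Lemma~\ref{lem:base} with $\vartheta=\pm\gamma e_i/\sqrt k$. This costs at most $C_0k$. The density of the block with respect to $Q_w^k$ is
\[
\Lambda(z,w)=\frac1{2b}\sum_{i,\pm}\exp\Big\{\pm\gamma\,U_w(z)_i-\gamma^2\int_0^1(1-t)\,\partial_i^2A_Q\big(\theta_Q(w)\pm t\gamma e_i/\sqrt k\big)\,dt\Big\}.
\]
The subtracted term lies in $[0,\frac12]$. The $w$-derivatives of each exponent, of orders one to four, are at most $C\gamma\sqrt k$ uniformly in $z$. Hence, once $\gamma\sqrt k\ge1$,
\begin{equation}\label{eq:lam}
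\Lambda\ge\frac1{4b}\,e^{\gamma\|U_w(z)\|_\infty},\qquad|\partial_w^\alpha\Lambda|\le C(\gamma\sqrt k)^{|\alpha|}\Lambda\quad\text{for }|\alpha|\le4.
\end{equation}
Here and in the next paragraph, $C$ does not depend on $\gamma$, $\eta$, $k$ or $z$.

\paragraph{The acceptance probability:}
Define
\[
g(z,w)=(1-\eta)\beta(w)h(z,w)+\eta\Lambda(z,w),\qquad g_0(w)=(1-\eta)\zeta(w)+\frac\eta{8b}.
\]
By~\eqref{eq:h1}, \eqref{eq:lam} and the choice of $\epsilon'$,
\[
|\partial_w^\alpha(\beta h-\zeta)|\le\tfrac12\gamma^4k^{|\alpha|/2}\,\eta\Lambda\qquad\text{for }|\alpha|\le4.
\]
The case $\alpha=0$ gives $g\ge(1-\eta)\zeta+\eta\Lambda/2\ge g_0$. The derivatives of $\zeta$ do not depend on $k$, and $g_0\ge\eta/(8b)$. So for large $k$ and $1\le|\alpha|\le4$,
\[
|\partial_w^\alpha g|\le C(\gamma\sqrt k)^{|\alpha|}g,\qquad|\partial^\alpha g_0|\le(\gamma\sqrt k)^{|\alpha|}g_0.
\]
By the product and chain rules, the function
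\[
f_z(w)=(1-\eta)\,\frac{g_0(w)}{g(z,w)}\ \in\ (0,1-\eta]
\]
satisfies the hypothesis of Lemma~\ref{lem:coin} with $K=C\gamma^2k$, for every $z$. We fix $\gamma$ so small that an $f_z(w)$-coin costs at most $\eta k$.

\paragraph{The local simulator:}
It has three steps, each using fresh queries.
\begin{enumerate}
\item With probability $1-\eta$ run the main proposal. Otherwise run the second proposal.
\item If a block $z$ is proposed, toss an $f_z(w)$-coin, and output $z$ on success.
\item If nothing has been output, draw $k$ answers from Lemma~\ref{lem:base} with $\vartheta=0$, and output them.
\end{enumerate}
The output of the second step has density, with respect to $Q_w^k$, equal to
\[
\big\{(1-\eta)h+\eta\Lambda\big\}f_z=(1-\eta)\,g_0(w)+(1-\eta)(1-\beta)\,h\,f_z.
\]
The first term on the right does not depend on $z$. The second is nonnegative and, by~\eqref{eq:h2}, has some total mass $\delta\le e^{-Ek}$. The final output law is therefore $(1-\delta)Q_w^k$ plus a nonnegative measure of mass $\delta$. So the error is at most $e^{-Ek}$ on all of $\W$, and it is zero when $E=\infty$.

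Where $\zeta(w)=1$, the third step is reached with probability at most $1-(1-\eta)^2\le2\eta$. There,
\[
\cost_k(w)\le\sum_ac_a\lceil k\tau_a\rceil+\eta C_0k+\eta k+2\eta C_0k\le k\big(\price_E(w_0)+C'\eta\big)
\]
for large $k$. Part (a) and Lemma~\ref{lem:base} give $\price_E\le\price_\infty\le C_0$. Hence the cost is at most $C'k$ everywhere on $\W$. The constant $C'$ does not depend on $w_0$ or $\eta$.

For $E=0$, let $\tau^0$ be an optimizer of~\eqref{eq:price0} with $\eta$ added to each coordinate. Then $J_{\tau^0}(w_0)\succ J_Q(w_0)$. So $D_{\tau^0}(w_0,\cdot)\ge D_Q(w_0,\cdot)$ near $w_0$, and $D_{\tau^0}(w_0,\cdot)$ is bounded away from zero on the rest of $\W$. Thus $\tau^0$ is feasible in~\eqref{eq:price} for some positive exponent, and the same construction applies.

\paragraph{Combining the local simulators:}
The function $\price_E$ is lower semicontinuous, because its constraints are closed in $(\tau,w)$ and the costs are positive. Let $\mathcal K\subset\operatorname{int}\W$ be compact. By the above, finitely many open sets cover $\mathcal K$ such that, on each of them, one local simulator costs at most $k(\price_E(w)+(C'+1)\eta)$ for large $k$. Choose $\varrho>0$ so that every ball of radius $2\varrho$ centered in $\mathcal K$ lies in one of these sets.

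By Lemma~\ref{lem:base} with target $N(w,I)$, we can obtain an estimate $\widehat w$ with $\Pb_w[\|\widehat w-w\|\ge\varrho]\le\eta$, at a cost independent of $k$. Select a set that contains the $\varrho$-ball around $\widehat w$, or an arbitrary set if none does. Run its simulator with fresh queries.

The output law is a mixture of the local output laws, so the error bound is preserved. The cost is at most $k(\price_E(w)+(2C'+1)\eta)+O(1)$ on $\mathcal K$, and at most $C'k+O(1)$ on $\W$. Finally, let $\eta\downarrow0$ and $\mathcal K\uparrow\operatorname{int}\W$ sufficiently slowly with $k$, and use Lemma~\ref{lem:base} for the initial values of $k$. This proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:coin}}

\paragraph{Reduction to a location family:}
List the following events, over all queries in the menu: each value of each finite component, and positivity of each Gaussian component. Let their probabilities be $\pi_1(w),\dots,\pi_M(w)$, and put $\xi(w)=(-\log\pi_i(w))_i$. Since the menu is identifying, $\xi$ is an injective immersion near $\W$.

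By the tubular neighborhood theorem, there is a smooth $\W^+$-valued map, defined near $\xi(\W)$ in $\R^M$, that sends $\xi(w)$ to $w$. Interpolate between this map and a constant using a smooth cutoff. As $\W^+$ is convex, we obtain a map $\Psi:\R^M\to\W^+$ with bounded derivatives and with $\Psi(\xi(w))=w$ on $\W$. Replace $f$ by $f\circ\Psi$ and $K$ by a constant multiple of $K$. We may then assume that $f$ satisfies the hypothesis on all of $\R^M$, and we must produce an $f(\xi)$-coin.

Repeat the relevant query until event $i$ occurs, and add one private standard exponential variable for each attempt. The sum is exponential with mean $1/\pi_i$; this device is used in~\cite{huber17}. Taking logarithms and centering, we obtain a sample of $\xi+G$ at bounded expected cost. Here $G$ has independent centered coordinates with a known law, whose moment generating function is finite on $(-1,1)$.

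Let $\bar G_n$ be the average of $n$ copies of $G$. Define
\[
\mathcal B_nu(x)=\Ex\,u(x+\bar G_n),\qquad\Delta_n=I-\mathcal B_n,\qquad[u]_j=\max_{|\alpha|=j}\ \sup_x\frac{|\partial^\alpha u(x)|}{f(x)}.
\]
We have $f(x+y)\le f(x)e^{\sqrt K\|y\|_1}$. For $n\ge4K$, we also have $\Ex e^{2\sqrt K\|\bar G_n\|_1}\le C$ and $\Ex\|\bar G_n\|_1^4\le C/n^2$. The operator $\mathcal B_n$ commutes with derivatives. Hence there is $C_1\ge1$, depending only on $M$, such that whenever $[u]_0,\dots,[u]_4$ are finite,
\begin{equation}\label{eq:delta}
[\Delta_nu]_j\le C_1[u]_j\quad(j\le4),\qquad[\Delta_nu]_j\le\frac{C_1}n\,[u]_{j+2}\quad(j\le2).
\end{equation}
The second bound follows from Taylor's formula, $\Ex\bar G_n=0$ and the Cauchy--Schwarz inequality.

\paragraph{Successive approximation:}
As in~\cite{ko}, we repeatedly approximate a residual. Put
\[
\epsilon=\frac1{16C_1^2},\qquad\Gamma=\frac{2C_1^2}\epsilon,\qquad n_j=\lceil NK(2\epsilon)^{-j}\rceil,
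\]
where $N\ge\Gamma$ is chosen below. Starting from $f_0=f$, define
\[
u_j=f_j+\Delta_{n_j}f_j,\qquad f_{j+1}=f_j+(\epsilon^{-1}-1)\,\Delta_{n_j}^2f_j.
\]
Since $\mathcal B_{n_j}u_j=f_j-\Delta_{n_j}^2f_j$, we have the identity
\begin{equation}\label{eq:rec}
f_j=(1-\epsilon)\,\mathcal B_{n_j}u_j+\epsilon f_{j+1}.
\end{equation}
By~\eqref{eq:delta} and induction, $[f_j]_4\le\Gamma^jK^2$. Consequently
\[
[f_{j+1}-f_j]_0\le\frac{\Gamma^{j+1}K^2}{n_j^2}\le\frac\Gamma{N^2}\,2^{-j},\qquad
[f_{j+1}-f_j]_2\le\frac{\Gamma^{j+1}K^2}{n_j}\le K(4C_1^2)^j.
\]
Summing gives $[f_j-f]_0\le2\Gamma/N^2$ and $[f_j]_2\le K(4C_1^2)^j$. The latter bound implies
\[
[u_j-f_j]_0\le C_1K(4C_1^2)^j/n_j\le C_1/N.
\]
Choose $N=N(\eta,M)$ so that $2\Gamma/N^2+C_1/N\le\eta$. Then $0\le u_j\le(1+\eta)f\le1$, and the $f_j$ are uniformly bounded. Iterating~\eqref{eq:rec} yields
\[
f=\sum_{j\ge0}(1-\epsilon)\epsilon^j\,\mathcal B_{n_j}u_j.
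\]
To toss the coin, choose $j$ with probability $(1-\epsilon)\epsilon^j$, draw $n_j$ samples, and output one with probability $u_j(\xi+\bar G_{n_j})$. The expected number of samples is at most $2NK+1$. \qed

\subsection{Proof of Lemma~\ref{lem:base}}

This is a version of the exponential Bernoulli race of~\cite{dughmi}. Choose $M_0>0$ with $\|\theta_Q\|_\infty\le M_0/2$ on $\W^+$. By Lemma~\ref{lem:coin}, coins with biases $\frac12\pm\theta_{Q,i}(w)/(2M_0)\in[\frac14,\frac34]$ are available at bounded cost.

Using private randomness, propose an answer from the distribution proportional to $e^{\langle\vartheta,T\rangle+M_0\|T\|_1}\nu$. For each $i$, toss a Poisson number of coins, with mean $2M_0|T_i|$ and with bias $\frac12-\operatorname{sign}(T_i)\theta_{Q,i}(w)/(2M_0)$. Accept if no coin succeeds, and otherwise start again.

The acceptance probability is $e^{\langle\theta_Q(w),T\rangle-M_0\|T\|_1}$, so the accepted answer has the required law. Uniformly in $w$ and $\vartheta$, an attempt has bounded expected cost and a success probability bounded away from zero. \qed

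\subsection{Proof of Lemma~\ref{lem:prop}}

\paragraph{Using the slack:}
Put $H=D_\tau-D_Q$. Feasibility of $\tau^0$ at the interior point $w_0$ gives $J_{\tau^0}(w_0)\succeq J_Q(w_0)$, and hence $J_\tau(w_0)\succ J_Q(w_0)$. By Taylor's formula, $H(v,w)\ge c\|v-w\|^2$ for $(v,w)$ near $(w_0,w_0)$. Every other $w\in\W$ satisfies $H(w_0,w)>0$ or $D_\tau(w_0,w)>E$, and both conditions are open in the two arguments.

By compactness, there are $c>0$, a closed ball $O$ centered at $w_0$, and open sets $\mathcal N,\mathcal F\subset\W^+$ with $O\subset\mathcal N$ and $\W\subset\mathcal N\cup\mathcal F$, such that for all $v\in O$,
\begin{equation}\label{eq:slack}
J_\tau(v)\succ J_Q(v),\qquad H(v,w)\ge c\|v-w\|^2\ \ (w\in\mathcal N),\qquad D_\tau(v,w)\ge E+c\ \ (w\in\mathcal F).
\end{equation}
When $E=\infty$, the set $\mathcal F$ is empty. Choose $\zeta$ supported in the interior of $O$ and equal to one near $w_0$. Choose $\beta$ compactly supported in $\mathcal N$ and equal to one on $O\cup(\W\setminus\mathcal F)$.

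\paragraph{The procedure:}
Make $n_a=\lceil k\tau_a\rceil$ queries of type $a$. Stack the averages $\bar T_a$ into a vector $\bar T$ and the means $\mu_a$ into a vector $\mu$. Put $X_v=\sqrt k(\bar T-\mu(v))$. For $v\in O$, define the following matrices, with all terms evaluated at $v$:
\[
\Sigma_v=\operatorname{diag}(S_a/\tau_a),\qquad\ell_v=J_\tau^{-1}\dot\mu^T\Sigma_v^{-1},\qquad S'_v=S_Q-\dot\mu_Q\,(J_\tau^{-1}+\kappa I)\,\dot\mu_Q^T.
\]
Then $\ell_v\dot\mu=I$ and $\ell_v\Sigma_v\ell_v^T=J_\tau^{-1}$. By Schur complements, $J_\tau\succ J_Q$ is equivalent to $S_Q\succ\dot\mu_QJ_\tau^{-1}\dot\mu_Q^T$. We may therefore fix $\kappa>0$ with $S'_v\succ0$ on $O$.

Let $\chi$ be a smooth function with values in $[0,1]$, supported in the unit ball, with $\chi(0)=1$. For a radius $R\ge1$ chosen below, set
\[
\rho_v(x,u)=\chi\Big(\frac{(x,u)}R\Big)\,\varphi_{\kappa I}(\ell_vx)\,\frac{\varphi_{S'_v}(u)}{\varphi_{S_Q(v)}(u)}.
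\]
Given the data, consider the measure on blocks
\begin{equation}\label{eq:kernel}
k^{p/2}\int_O\zeta(v)\,\rho_v\big(X_v,U_v(z)\big)\,Q_v^k(dz)\,dv.
\end{equation}
Informally, $v$ is a slightly randomized efficient estimate of $w$. The block is drawn from $Q_v^k$, with its variance reduced to compensate for the error in $v$.

The total mass of~\eqref{eq:kernel} is at most
\[
\Big(\sup_{v\in O}\int\frac{\varphi_{S'_v}(U_v)}{\varphi_{S_Q(v)}(U_v)}\,dQ_v^k\Big)\cdot k^{p/2}\int_{v\in O:\ \|X_v\|\le R}\varphi_{\kappa I}(\ell_vX_v)\,dv.
\]
The ratio in the first factor is jointly continuous, and it is bounded because $S'_v\preceq S_Q(v)$. By the central limit theorem, applied along convergent sequences in $O$, this factor tends to one.

For the second factor, fix a point $v_1$ in the domain of integration, if there is one. Since $\mu$ is bi-Lipschitz on $O$, every point of the domain has the form $v=v_1+s/\sqrt k$ with $\|s\|\le CR$. For such points, $\ell_vX_v=\ell_{v_1}X_{v_1}-s+O(k^{-1/2})$. So the second factor is at most $1+o(1)$, uniformly in the data.

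Hence there are deterministic numbers $b_k\to1$ such that $b_k$ times~\eqref{eq:kernel} always has mass at most one. The procedure samples from this measure and fails with the remaining probability.

\paragraph{Global bounds:}
The output density is
\begin{align}
h(z,w)&=b_k\,k^{p/2}\int\zeta(v)\,\frac{dQ_v^k}{dQ_w^k}(z)\ \Ex_w\big[\rho_v(X_v,U_v(z))\big]\,dv\label{eq:hA}\\
&=b_k\,k^{p/2}\int\zeta(v)\ \Ex_v\big[e^{\Xi}\,\rho_v(X_v,U_v(z))\big]\,dv,\label{eq:hB}
\end{align}
where the expectations are over the data. By~\eqref{eq:lr},
\begin{align*}
\Xi={}&kD_Q(v,w)-\sum_an_aD_a(v,w)\\
&+\sum_a\frac{n_a}{\sqrt k}\,\langle\theta_a(w)-\theta_a(v),X_{v,a}\rangle-\sqrt k\,\langle\theta_Q(w)-\theta_Q(v),U_v(z)\rangle.
\end{align*}
In~\eqref{eq:hB}, only $\Xi$ depends on $w$, and the integrand vanishes unless $\|X_v\|\le R$ and $\|U_v(z)\|\le R$. Let $w\in\mathcal N$ and $s=\sqrt k(v-w)$. Where the integrand is nonzero, \eqref{eq:slack} and $n_a\ge k\tau_a$ give $\Xi\le-c\|s\|^2+C_R\|s\|$. The divergences have zero gradient on the diagonal, so $\|\nabla_w\Xi\|\le C_R\sqrt k(1+\|s\|)$. Derivatives of $\Xi$ of orders two to five are at most $C_Rk$. Hence
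\begin{equation}\label{eq:dom}
|\partial_w^\alpha e^\Xi|\le C_R\,k^{|\alpha|/2}(1+\|s\|)^5\,e^{-c\|s\|^2+C_R\|s\|}\qquad\text{for }|\alpha|\le5.
\end{equation}
Since $\rho_v$ is bounded and $k^{p/2}dv=ds$, it follows that
\begin{equation}\label{eq:global}
|\partial_w^\alpha h(z,w)|\le C_R\,k^{|\alpha|/2}\qquad\text{for all }z,\ w\in\mathcal N,\ |\alpha|\le5.
\end{equation}

For $w\in\mathcal F$, change the law of the data from $w$ to $v$ in the expected mass of~\eqref{eq:kernel}. By~\eqref{eq:lr} and~\eqref{eq:slack}, the probability of any output is at most $C_Rk^{p/2}e^{-k(E+c)+C_R\sqrt k}$. Since $\beta=1$ on $\W\setminus\mathcal F$, this proves~\eqref{eq:h2} for large $k$.

\paragraph{The local limit:}
Suppose that $w_k\to w\in\mathcal N$ and $U_{w_k}(z_k)\to u$. Fix $s$, and put $v=w_k+s/\sqrt k$ in~\eqref{eq:hA}. If $w\notin\operatorname{supp}\zeta$, the integrand is eventually zero. Otherwise, with all matrices evaluated at $w$,
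\[
U_v(z_k)\to u-\dot\mu_Qs,\qquad\frac{dQ_v^k}{dQ_{w_k}^k}(z_k)\to\frac{\varphi_{S_Q}(u-\dot\mu_Qs)}{\varphi_{S_Q}(u)}.
\]
Moreover, under $w_k$ the vector $X_v$ converges in law to $X-\dot\mu s$, where $X\sim N(0,\Sigma)$. By~\eqref{eq:dom} and dominated convergence, $h(z_k,w_k)\to\zeta(w)\psi_w(u)$, where
\[
\psi_w(u)=\int\Ex\Big[\chi\Big(\frac{(X-\dot\mu s,\ u-\dot\mu_Qs)}R\Big)\varphi_{\kappa I}(\ell X-s)\Big]\,\frac{\varphi_{S'}(u-\dot\mu_Qs)}{\varphi_{S_Q}(u)}\,ds.
\]
For $w\notin O$ we set $\psi_w=1$.

The integral is a conditional expectation. Let $Z\sim N(0,\kappa I)$ and $U'\sim N(0,S')$ be independent of each other and of $X$. Put $V=\ell X+Z$ and $U=U'+\dot\mu_QV$. By the definition of $S'$, we have $U\sim N(0,S_Q)$. Therefore
\[
\psi_w(u)=\Ex\Big[\chi\Big(\frac{(X-\dot\mu V,\ U')}R\Big)\,\Big|\,U=u\Big]=\Ex\,\chi\Big(\frac{M_wu+Z_w}R\Big)
\]
for some matrix $M_w$ and centered Gaussian vector $Z_w$. These do not depend on $R$, and $M_w$ and the covariance of $Z_w$ are bounded over $w\in O$. Since $\chi(0)=1$, there is a constant $C$, independent of $R$, with
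\begin{equation}\label{eq:psi}
|\partial_u^\alpha(\psi_w(u)-1)|\le\frac{C(1+\|u\|)}R\qquad\text{for }|\alpha|\le4.
\end{equation}

\paragraph{Proof of~\eqref{eq:h1}:}
The left side of~\eqref{eq:h1} vanishes outside $\operatorname{supp}\beta$. Take any sequence $(z_k,w_k)$ with $w_k\in\operatorname{supp}\beta$, and consider
\[
r_k=k^{-|\alpha|/2}\,e^{-\gamma\|U_{w_k}(z_k)\|_\infty}\,\big|\partial_w^\alpha(\beta h-\zeta)(z_k,w_k)\big|.
\]
Every subsequence has a further subsequence along which $w_k\to w\in\mathcal N$, and either $\|U_{w_k}(z_k)\|\to\infty$ or $U_{w_k}(z_k)\to u$. In the first case, $r_k\to0$ by~\eqref{eq:global}.

In the second case, consider the functions $t\mapsto(\beta h-\zeta)(z_k,w_k+t/\sqrt k)$ on the unit ball. By the local limit and the identity $\beta\zeta=\zeta$, they converge pointwise to $\zeta(w)(\psi_w(u-\dot\mu_Qt)-1)$. By~\eqref{eq:global}, their derivatives up to order five are bounded. The Arzel\`a--Ascoli theorem shows that their derivatives up to order four also converge. Hence~\eqref{eq:psi} gives
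\[
\limsup_kr_k\le\frac CR\,\sup_u\,(1+\|u\|)\,e^{-\gamma\|u\|_\infty}.
\]
Choose $R$ so that the right side is less than $\epsilon'$. Since the sequence was arbitrary, \eqref{eq:h1} holds for all large $k$. \qed

\section{Proof of Theorem~\ref{thm:pair}}\label{app:pair}

Write $\kl(s,t)$ for the divergence from $\mathrm{Ber}(F(s))$ to $\mathrm{Ber}(F(t))$. In particular, $\kl(0,t)=-\frac12\log(4F(t)F(-t))$.

\begin{lemma}[Divergences in the Thurstone model]\label{lem:probit}
Let $F=\Phi$.
\begin{enumerate}
\item[(i)]$\kl(0,t)/t^2$ decreases in $|t|$, from $1/\pi$ to $1/4$.
\item[(ii)]$\kl(s,t)\ge\frac12\Phi(-|s|)(t-s)^2$ for all $s$ and $t$.
\item[(iii)]$\kl(s,t)/t^2\to\frac12\Phi(\mp s)$ as $t\to\pm\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (iii) follows from $-\log\Phi(-t)\sim t^2/2$. For independent standard normal variables $Z_1,Z_2$, polar coordinates give, as in~\cite{polya},
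\[
\Upsilon(t):=4\Phi(t)\Phi(-t)=\Pb\big[\max(|Z_1|,|Z_2|)>|t|\big]=\frac4\pi\int_0^{\pi/4}e^{-t^2/(2\cos^2\phi)}\,d\phi.
\]
Thus $-\log\Upsilon$ is a concave function of $t^2$. It vanishes at zero, where its slope is $2/\pi$. Together with (iii), this proves (i). Differentiating the integral also gives $-\Upsilon'(t)/(t\Upsilon(t))\ge1$ for $t\ne0$.

For (ii) we may assume $s\ge0$. We have $\partial_t\kl(s,t)=-\Phi(-s)\,y_t(s)$, where
\[
y_t(s)=\frac{\varphi(t)}{\Phi(t)\Phi(-t)}\Big(\frac{\Phi(-t)}{\Phi(-s)}-1\Big).
\]
The function $y_t$ is convex because $\Phi$ is log-concave, and $y_t(t)=0$. So $y_t(s)/(s-t)$ is nondecreasing in $s$. At $s=0$ it equals $-\Upsilon'(t)/(t\Upsilon(t))\ge1$. Hence $\partial_t\kl(s,t)/(t-s)\ge\Phi(-s)$ for $t\notin\{0,s\}$. Integrating from $s$ to $t$ proves (ii).
\end{proof}

We will use the following observation several times. For fixed $w$, the price $\price_\infty(w)$ is nondecreasing in $B$. If it is bounded, the optimal vectors have a limit point $\tau$ as $B\to\infty$. This \emph{limiting allocation} has cost $\lim_B\price_\infty(w)$ and satisfies the constraint for every $w'\in1^\perp$.

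\paragraph{Part (a):}
For $E>0$, the price is the supremum of $\min\{\sigma^2t^2/(2\sigma_c^2),E\}/\kl(0,t)$ over $0<t\le2B/\sigma$. By Lemma~\ref{lem:probit}(i), the ratio increases up to $t=\sigma_c\sqrt{2E}/\sigma$. It decreases afterwards, since $\kl(0,t)$ increases. For $E=0$, the ratio of Fisher informations is $\pi\sigma^2/(2\sigma_c^2)$.

\paragraph{Part (b):}
Let $l=\dist(i,j)$. Put $\tau_e=(\sigma^2/\sigma_c^2)\,l\,q_e^{-1/2}$ on a shortest path, and $\tau_e=0$ elsewhere. The cost is $\sigma^2l^2/\sigma_c^2$. With $v=w'-w$, Lemma~\ref{lem:probit}(ii) and the Cauchy--Schwarz inequality give
\[
D_\tau(w,w')\ge\frac l{2\sigma_c^2}\sum_{e\in\text{path}}q_e^{1/2}\langle x_e,v\rangle^2\ge\frac{(v_i-v_j)^2}{2\sigma_c^2}=D_Q(w,w').
\]

For the matching bound, assume $w_i\ge w_j$. Set $v_a=\dist(a,j)$ if $w_a\ge w_j$, and $v_a=0$ otherwise. This vector has two properties.

First, $|v_a-v_{a'}|\le q_{aa'}^{-1/2}$. If both qualities are at least $w_j$, this is the triangle inequality. If $w_a\ge w_j>w_{a'}$, it follows from $v_a\le q_{aj}^{-1/2}\le q_{aa'}^{-1/2}$.

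Second, $w_a>w_{a'}$ implies $v_a\ge v_{a'}$. This is clear if $w_{a'}<w_j$. Otherwise, take the first step of a shortest path from $j$ to $a$ that reaches a quality above $w_{a'}$. Redirecting that step to $a'$ and stopping there does not lengthen the path.

Now apply the constraint for a limiting allocation to $w'=w+\lambda v$, recentered, and let $\lambda\to\infty$. Whenever $v_a>v_{a'}$ we have $w_a\ge w_{a'}$, so item $a$ loses with probability $q_{aa'}$. Lemma~\ref{lem:probit}(iii) therefore gives
\[
\frac{l^2}{\sigma_c^2}\le\frac1{\sigma^2}\sum_e\tau_eq_e\langle x_e,v\rangle^2\le\frac1{\sigma^2}\sum_e\tau_e.
\]

\paragraph{Part (c):}
Apply Theorem~\ref{thm:main} to a single pair, with the quality difference as parameter and $\W=[-3B,3B]$. By Lemma~\ref{lem:probit}(ii), there is a block length $k$ and an exact simulator whose cost is at most $(1+\epsilon)k\sigma^2/(\sigma_c^2q_e)$ throughout $[-2B,2B]$.

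Keep a buffer of simulated measurements for each pair. Generate a new block when a request finds the buffer empty. The procedure then receives independent measurements with the correct law. The number of blocks for pair $e$ is at most $N_e/k+1\{N_e>0\}$, and the decision to generate a block is independent of that block's cost. Summing over blocks and using $q_e\ge\Phi(-2B/\sigma)$ proves the claim. \qed

\section{Proof of Theorem~\ref{thm:mary}}\label{app:mary}

\paragraph{Upper bound:}
For a positive vector $y$ and a set $S$, let $y(S)=\sum_{i\in S}y_i$ and $H_S(y)=\sum_{i\in S}y_i\log(y_i/y(S))$. The second derivative of $H_S$ in the direction $(y_iu_i)_i$ is
\[
\frac1{y(S)}\sum_{\{i,j\}\subseteq S}y_iy_j(u_i-u_j)^2.
\]
Since $y_i+y_j\le y(S)$, the function $\sum_{\{i,j\}\subseteq S}H_{\{i,j\}}-H_S$ is convex. Its Bregman divergence is therefore nonnegative.

Take $y_i=e^{w_i/\sigma}$ and $y'_i=e^{w'_i/\sigma}$. The Bregman divergence of $H_S$ between $y$ and $y'$ is $y(S)D_S(w,w')$, where $D_S$ is the divergence for one choice from $S$. Hence
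\[
D_S(w,w')\le\sum_{\{i,j\}\subseteq S}\frac{y_i+y_j}{y(S)}\,D_{\{i,j\}}(w,w').
\]
The weights do not depend on $w'$, and they sum to $|S|-1$. By the chain rule, $D_Q=\sum_{s=1}^r\Ex_w[D_{S_s}]$, where $S_s$ is the set of $m-s+1$ items remaining at stage $s$. Averaging the weights gives a feasible $\tau$ of total size $\sum_s(m-s)$.

\paragraph{Lower bound:}
Let $\tau$ be a limiting allocation. Raise $w_i$ by $\lambda$, recenter, multiply the constraint by $\sigma/\lambda$, and let $\lambda\to\infty$. This gives
\[
\sum_{j\ne i}\tau_{\{i,j\}}\,\Pb_w[j\text{ beats }i]\ge\Ex_w\big[\text{number of stages at which }i\text{ is present and not chosen}\big].
\]
Summed over all items $i$, the left side is $\sum_e\tau_e$ and the right side is $\sum_s(m-s)$. \qed

\section{Proofs of Theorems~\ref{thm:graph} and~\ref{thm:cvo}}\label{app:rest}

Write $v=w'-w$. A round of scores has divergence $\|v\|_2^2/(2\sigma_c^2)$.

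\paragraph{Theorem~\ref{thm:graph}:}
For $\kappa>0$, consider the condition
\begin{equation}\label{eq:quad}
\frac\kappa{\sigma^2}\sum_{e\in G}\tau_e\langle x_e,v\rangle^2\ge\frac{\|v\|_2^2}{\sigma_c^2}\qquad\text{for all }v\perp1.
\end{equation}
By the definition of $\lambda^*(G)$, the least total size of such a $\tau$ is $\rho/\kappa$.

On $[-2B/\sigma,2B/\sigma]$, the ratio $2\,\kl(s,t)/(s-t)^2$ lies between two positive constants $\kappa_1\le\kappa_2$. Condition~\eqref{eq:quad} with $\kappa=\kappa_1$ implies feasibility for $\price_\infty$. Feasibility for $\price_0$ implies~\eqref{eq:quad} with $\kappa=\kappa_2$. This proves (a).

At $w=0$ in the \textsc{Thurstone} model, the constraint for $\price_0$ is~\eqref{eq:quad} with $\kappa=2/\pi$. By Lemma~\ref{lem:probit}(i), the constraint for $\price_\infty$ holds for all $w'\in1^\perp$ if and only if~\eqref{eq:quad} holds with $\kappa=1/2$. Considering a limiting allocation proves (b). \qed

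\paragraph{Theorem~\ref{thm:cvo}:}
By~\eqref{eq:price}, a round of $d$ scores has price $d\sigma_+^2(w)/\sigma_c^2$ in comparisons. In the other direction, the menu is a round of scores at cost $d$, and the target is a uniformly random pair together with its winner. Its price is $\sigma_c^2/\sigma_-^2(w)$. Part (a) now follows from Theorem~\ref{thm:main}.

For (b), the function $\omega\mapsto\inf_{w'}\mathcal I_\omega(0,w')$ is concave and invariant under relabeling the items. It is therefore maximized at $\bar\omega$. For $v\perp1$ we have $\sum_e\bar\omega_e\langle x_e,v\rangle^2=2\|v\|_2^2/(d-1)$.

In both models, $\kappa(t):=\kl(0,t)/t^2$ decreases in $|t|$ from $\kappa(0)=2F'(0)^2$. For \textsc{Thurstone} this is Lemma~\ref{lem:probit}(i). For BTL it holds because $\kl(0,t)=\log\cosh(t/2)$ and $\tanh(x)/x$ decreases on $(0,\infty)$. Thus
\[
\frac{4d}{(d-1)\sigma^2}\,\kappa(2B/\sigma)\le\mathcal I_{\bar\omega}(0,w')\le\frac{4d}{(d-1)\sigma^2}\,\kappa(0).
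\]
The upper bound is approached as $w'\to0$. The lower bound is attained when half the coordinates of $w'$ equal $B$ and the rest equal $-B$. Inverting the two bounds gives the stated formulas. \qed

\end{document}
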